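\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill\rule{2.3mm}{2.3mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}

\title{A short proof of corrected necessary optimality conditions for control problems with nonsmooth mixed constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Li and Ye stated necessary optimality conditions for autonomous control problems with nonsmooth mixed constraints under the weak basic constraint qualification plus calmness. We give a short proof of these conditions for an essentially bounded optimal control. A counterexample shows that boundedness cannot be omitted, while their compactness assumption on the velocities is not needed. We also prove their nonautonomous pseudo-Lipschitz theorem, with a corrected Weierstrass radius and with the closedness and lifting assumptions that its original proof uses. That proof quotes Clarke's stratified theorem for differential inclusions. We prove the required case of Clarke's theorem directly, by applying Ekeland's principle to one explicit sequence of functionals.

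\medskip
{\bf Key Words.} optimal control, mixed constraint, differential inclusion, Euler inclusion, Ekeland's principle, calmness.

\medskip
{\bf AMS subject classification: 49K15, 49K21, 49J53}

\section{Introduction}

A mixed constraint $\Phi(x(t),u(t))\in\Omega$ makes the set of available controls depend on the state. A change of control at one time can therefore destroy feasibility at all later times, and this is the main obstacle to deriving necessary optimality conditions. Clarke and de Pinho \cite{cp} treated such problems under a bounded slope condition by reducing them to Clarke's stratified theorem for differential inclusions \cite[Theorem 3.1.1]{cr}; see also \cite{bbv,gy}. Li and Ye \cite{ly} used a similar reduction. Their Theorem 4.1 gives necessary conditions under a pseudo-Lipschitz hypothesis. Their main result, Theorem 4.2, gives the same conditions for autonomous problems under the weak basic constraint qualification (WBCQ) plus calmness, a combination weaker than the Mangasarian--Fromovitz condition.

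In \cite{cp,gy,ly}, and in the sequel \cite{ly2}, the dynamic part of the argument is quoted from \cite{cr}. The shortest proofs of Clarke's theorem known to us are Ioffe's \cite{i1,i2}. His method, which is also explained in \cite{i3}, separates a regular from a singular case and uses relaxation to reach unconstrained nonsmooth problems of Bolza type. Necessary conditions for those problems must then be derived.

The purpose of this paper is to replace this chain by a direct argument. We evaluate the dynamics at an auxiliary function $y$ instead of the state $x$, and we apply Ekeland's principle to the Hilbert norm of three residuals: the cost, the endpoint error and $x-y$. The adjoint arc is then given by a formula, and a needle variation produces a minimization problem in finite dimensions at almost every time. The Euler inclusion, the Weierstrass condition and the estimate needed for nontriviality all come from this one problem. We never have to correct an infeasible arc. Thus we need no existence or relaxation theorem for differential inclusions, no necessary conditions for a Bolza problem, and no distinction between regular and singular cases.

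Several ingredients are borrowed. Separating $y$ from $x$ is Clarke's decoupling idea \cite{cd}. The square root of a sum of squares with a shifted cost is familiar from proofs of the maximum principle by Ekeland's method; see \cite{liyong}. Treating a scaled control as an additional velocity comes from \cite{cp}. What we add is to put the decoupling error under the same square root. This bounds the adjoint arc in advance, and the bound lets an explicit penalty deal with the radius constraint.

Both theorems of \cite{ly} are false as literally stated (we refer to the arXiv version), so we prove corrected statements. They carry the same numbers as the originals and differ from them as follows.
\begin{itemize}
\item Theorem \ref{main} has the entire conclusion of \cite[Theorem 4.2]{ly}. We assume that the optimal control is essentially bounded, and we drop the compactness assumption on the velocities. Example \ref{ex1} shows that boundedness cannot be omitted. It is implied by the hypotheses of the later result \cite[Theorem 3.1]{ly2}.
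\item Theorem \ref{pl} lists two properties that the proof of \cite[Theorem 4.1]{ly} uses: the graph of the velocity map is closed, and velocities converging to the optimal one lift to controls converging to the optimal one. Its Weierstrass radius is measured in the velocity and the running cost together, which is what that proof yields. Examples \ref{ex2} and \ref{ex3} show that the statement fails without the change of radius or without the lifting property. We do not know whether closedness can be removed.
\end{itemize}

Section 2 collects the standard tools and proves two preliminary results. Section 3 contains the central argument. Section 4 deduces the two theorems on mixed constraints, Section 5 gives the counterexamples, and Section 6 concludes.

\section{Preliminaries and preliminary results}

We write $T=[t_0,t_1]$, and integrals without limits are over $T$. An {\em arc} is an absolutely continuous function on $T$. The Euclidean norm is $|\cdot|$, $B(x,r)$ is an open ball, $\bar B$ is the closed unit ball and $a^+=\max\{a,0\}$. The proximal, limiting and Clarke normal cones are denoted by $N^P$, $N^L$ and $N^C=\overline{\co}\,N^L$. The limiting and Clarke subdifferentials of a locally Lipschitz function are $\partial^L$ and $\partial^C=\co\partial^L$. A set-valued map $\Psi$ is {\em pseudo-Lipschitz} around a point $(\bar x,\bar u)$ of its graph if there are $\kappa$ and a neighborhood $V$ of $\bar u$ such that $\Psi(x)\cap V\subset\Psi(x')+\kappa|x-x'|\bar B$ for all $x,x'$ near $\bar x$.

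Besides elementary real and functional analysis, we use the following textbook facts.

\begin{itemize}
\item[(F1)] {\em Calculus in finite dimensions} \cite[Chapters 6, 8--10]{rw}. Let $S$ be closed and let all functions be locally Lipschitz. If $z$ is a local minimizer of $g$ on $S$, then $0\in\partial^Lg(z)+N^L_S(z)$. One has $\partial^L(g_1+g_2)\subset\partial^Lg_1+\partial^Lg_2$, $\partial^L\dist_S\subset N^L_S$ on $S$, and
\[
\partial^L(g\circ\Phi)(z)\subset\bigcup\{\partial^L\langle\nu,\Phi\rangle(z):\nu\in\partial^Lg(\Phi(z))\}.
\]
Subgradients are bounded by the local Lipschitz constant. The maps $N^L_S$ and $\partial^Lg$ have closed graphs. By the sum rule, so does $(\nu,z)\mapsto\partial^L\langle\nu,\Phi\rangle(z)$.

\item[(F2)] {\em Mordukhovich's criterion} \cite[Theorem 9.40]{rw}. A map with closed graph $S$ is pseudo-Lipschitz around $\bar z\in S$ if and only if $(\alpha,0)\in N_S^L(\bar z)$ implies $\alpha=0$. In that case there is $\kappa$ such that $|\alpha|\le\kappa|\beta|$ for all $z\in S$ near $\bar z$ and all $(\alpha,\beta)\in N^L_S(z)$.

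\item[(F3)] {\em Ekeland's principle} \cite{ek}. Let $I\ge0$ be continuous on a complete metric space $(X,\rho)$, and let $I(z_*)\le s^2$ with $s>0$. Then some $\bar z$ with $\rho(\bar z,z_*)\le s$ minimizes $I+s\rho(\cdot,\bar z)$.

\item[(F4)] {\em Measurable selections} \cite[Chapter 14]{rw}. A map on $T$ with nonempty closed values is measurable if and only if it has a sequence of measurable selections that is dense in every value. If $D$ and $C$ are measurable with closed values, and $g(t,w)$ is measurable in $t$ and continuous in $w$, then $t\mapsto\{w\in D(t):g(t,w)\in C(t)\}$ is measurable.
\end{itemize}

Let $\Phi:\R^n\times\R^m\to\R^d$ be locally Lipschitz and let $U\subset\R^m$ and $\Omega\subset\R^d$ be closed. Put
\begin{equation}\label{M}
M(y):=\{(x,u)\in\R^n\times U:\Phi(x,u)+y\in\Omega\},\qquad S:=M(0),
\end{equation}
and, for $z=(x,u)\in S$,
\[
\mathcal N(z):=\bigcup\{\partial^L\langle\nu,\Phi\rangle(z):\nu\in N^L_\Omega(\Phi(z))\}+\{0\}\times N^L_U(u).
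\]

\begin{defn}
Let $\bar z\in S$. The map $M$ is calm at $(0,\bar z)$ if there are $\mu>0$ and a neighborhood $V$ of $\bar z$ such that $M(y)\cap V\subset S+\mu|y|\bar B$ for all small $y$. The WBCQ holds at $\bar z$ if $(\alpha,0)\in\mathcal N(\bar z)$ implies $\alpha=0$.
\end{defn}

Part (a) of the next result is known \cite[Proposition 3.4]{io}. We include its short proof.

\begin{proposition}\label{cq}
{\rm(a)} If $M$ is calm at $(0,\bar z)$, then $N^L_S(\bar z)\subset\mathcal N(\bar z)$.

{\rm(b)} Suppose that calmness and the WBCQ hold at every point of a compact set $Z\subset S$. Then there are $\kappa,r>0$ such that, for every $(x,u)\in Z$,
\begin{align}
|x'-x|\le r&\ \Longrightarrow\ \exists u':\ (x',u')\in S,\ |u'-u|\le\kappa|x'-x|,\label{aubin}\\
(\alpha,\beta)\in N^L_S(x,u)&\ \Longrightarrow\ |\alpha|\le\kappa|\beta|.\label{slope}
\end{align}
\end{proposition}

\begin{proof}
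(a) Calmness gives $\dist_S(z)\le\mu\dist_\Omega(\Phi(z))$ for $z\in\R^n\times U$ near $\bar z$. Let $\zeta=\lim\zeta_i$, where $\zeta_i\in N^P_S(z_i)$ and $z_i=(x_i,u_i)\to\bar z$, and fix $c>|\zeta|$. For some $\gamma_i\ge0$, the point $z_i$ minimizes $g_i:=-\langle\zeta_i,\cdot\rangle+\gamma_i|\cdot-z_i|^2$ on $S$. For large $i$, $g_i$ is $c$-Lipschitz near $z_i$. Comparing a point with its projection on $S$, we see that $z_i$ is a local minimizer of $g_i+c\dist_S$. It is therefore a local minimizer of $g_i+c\mu\dist_\Omega\circ\Phi$ on $\R^n\times U$, and
\[
\zeta_i\in c\mu\,\partial^L(\dist_\Omega\circ\Phi)(z_i)+\{0\}\times N^L_U(u_i).
\]
Now pass to the limit and apply the chain rule.

(b) By (a), the WBCQ and (F2), the map with graph $S$ is pseudo-Lipschitz around each point of $Z$. So each point of $Z$ has a neighborhood in $S$ on which (\ref{aubin}) and (\ref{slope}) hold with some $\kappa$ and $r$. Take a finite subcover.
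\end{proof}

\begin{proposition}\label{compact}
Let $k>0$ be integrable, and let $p_i$ be arcs for which $|p_i(t_1)|^2+\int|\dot p_i|^2/k$ is bounded. Then a subsequence converges uniformly to an arc $p$. Along this subsequence, for almost every $t$ at which $(\dot p_i(t))$ is bounded, $\dot p(t)$ lies in the convex hull of the cluster points of $(\dot p_i(t))$.
\end{proposition}

\begin{proof}
Pass to a subsequence along which $p_i(t_1)$ converges and $\dot p_i/\sqrt k$ converges weakly in $L^2$, say to $g$. Then $p_i$ converges pointwise to an arc $p$ with $\dot p=\sqrt k\,g$. The Cauchy--Schwarz inequality gives equicontinuity, so the convergence is uniform. By Mazur's lemma, $\dot p$ is the almost everywhere limit of convex combinations of later and later terms $\dot p_i$. A bounded sequence in $\R^n$ eventually stays in every convex neighborhood of the compact convex hull of its cluster points, and the assertion follows.
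\end{proof}

\section{Optimal differential inclusion problem}

Consider the problem
\[
(P_I)\qquad \min\ f(x(t_0),x(t_1))\quad\text{s.t.}\quad \dot x(t)\in\Gamma_t(x(t))\ \text{a.e.},\quad (x(t_0),x(t_1))\in E.
\]
Here $f$ is locally Lipschitz, $E\subset\R^n\times\R^n$ is closed, and the graph $G(t)$ of $\Gamma_t:\R^n\rightrightarrows\R^n$ is closed and depends measurably on $t$. Let $R:T\to(0,+\infty]$ be measurable. A feasible arc $x_*$ is a {\em $W^{1,1}$ local minimum of radius $R(\cdot)$} if, for some $\varepsilon>0$, it is optimal among the feasible arcs with
\begin{equation}\label{local}
|\dot x(t)-\dot x_*(t)|\le R(t)\ \text{a.e.},\qquad \int|\dot x-\dot x_*|\le\varepsilon,\qquad \|x-x_*\|_\infty\le\varepsilon.
\end{equation}
The following is the case of Clarke's theorem that is needed for mixed constraints. As pointed out in \cite{bbv}, the ball in the Weierstrass condition has to be open.

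\begin{thm}\label{di}
Let $x_*$ be a $W^{1,1}$ local minimum of radius $R(\cdot)$ for $(P_I)$. Suppose that there are $\varepsilon,\delta,k_0>0$ and an integrable function $k\ge k_0$ such that, for almost every $t$, $R(t)\ge\delta k(t)$ and
\begin{equation}\label{PL}
\Gamma_t(x)\cap B(\dot x_*(t),R(t))\subset\Gamma_t(x')+k(t)|x-x'|\bar B\qquad\forall x,x'\in B(x_*(t),\varepsilon).
\end{equation}
Then there are an arc $p$ and $\lambda_0\in\{0,1\}$ such that
\begin{gather}
(\lambda_0,p(t))\ne0\qquad\forall t\in T,\label{NT}\\
(p(t_0),-p(t_1))\in\lambda_0\partial^Lf(x_*(t_0),x_*(t_1))+N^L_E(x_*(t_0),x_*(t_1)),\label{TR}
\end{gather}
and, for almost every $t$,
\begin{gather}
\dot p(t)\in\co\{\omega:(\omega,p(t))\in N^L_{G(t)}(x_*(t),\dot x_*(t))\},\label{EU}\\
\langle p(t),v-\dot x_*(t)\rangle\le0\qquad\forall v\in\Gamma_t(x_*(t))\cap B(\dot x_*(t),R(t)).\label{WE}
\end{gather}
\end{thm}

\begin{proof}
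Multiplying $k$ and dividing $\delta$ by the same constant, we may assume that $k\ge1$. Decrease $\varepsilon$ so that it serves in (\ref{local}) and so that (\ref{PL}) holds for $x,x'$ in the closed ball. Put
\begin{gather*}
c:=\Big(1+\int k\Big)^{1/2},\qquad s_i:=i^{-3},\qquad K_i:=(2c+4)i,\\
b_i(t,v):=K_i\big(|v-\dot x_*(t)|-(1-1/i)R(t)\big)^+,
\end{gather*}
with $b_i=0$ where $R(t)=+\infty$. We consider only those $i\ge2$ for which $s_i<\varepsilon$, $2s_i\le\delta$ and $2\varepsilon s_i\le\delta$.

\medskip\noindent{\em Step 1: Ekeland's principle.} Let
\[
D(t):=\{(y,v)\in G(t):|y-x_*(t)|\le\varepsilon,\ |v-\dot x_*(t)|\le R(t)\}.
\]
Let $X$ be the set of pairs $z=(e,w)$, where $e=(e^0,e^1)\in E$ and $w=(y,v)$ is a measurable selection of $D$ with $\int|v-\dot x_*|\le\varepsilon$. It is complete for the metric $\rho(z,z'):=|e-e'|+\int|w-w'|$. It contains $z_*=(e_*,w_*)$, where $e_*=(x_*(t_0),x_*(t_1))$ and $w_*=(x_*,\dot x_*)$. To $z\in X$ we attach the arc $x(t):=e^0+\int_{t_0}^tv$ and the number
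\[
Q_i(z):=\big[(f(e)-f(e_*)+s_i^2)^+\big]^2+|x(t_1)-e^1|^2+\int k|x-y|^2.
\]
If $Q_i(z)$ were zero, $x$ would be feasible, would satisfy (\ref{local}) and would cost less than $x_*$. Hence $Q_i>0$ on $X$.

The functional $\sqrt{Q_i(z)}+\int b_i(t,v)$ is nonnegative, is continuous by dominated convergence, and equals $s_i^2$ at $z_*$. Let $z_i=(e_i,w_i)$, with $w_i=(y_i,v_i)$ and arc $x_i$, be the point given by (F3). Then
\begin{equation}\label{close}
\|x_i-x_*\|_\infty\le\rho(z_i,z_*)\le s_i.
\end{equation}
Put $\sigma_i:=\sqrt{Q_i(z_i)}>0$. Since $\sqrt{Q_i}\le\sigma_i/2+Q_i/(2\sigma_i)$, with equality at $z_i$,
\begin{equation}\label{min}
z_i\ \text{ minimizes }\ \frac{Q_i(z)}{2\sigma_i}+\int b_i(t,v)+s_i\rho(z,z_i)\ \text{ on }X.
\end{equation}

\medskip\noindent{\em Step 2: the multipliers.} Define a number $\lambda_i$ and an arc $p_i$ by
\[
\lambda_i:=\frac{(f(e_i)-f(e_*)+s_i^2)^+}{\sigma_i},\qquad p_i(t_1):=\frac{e_i^1-x_i(t_1)}{\sigma_i},\qquad \dot p_i:=\frac{k(x_i-y_i)}{\sigma_i}.
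\]
By the definition of $\sigma_i$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{norm}
\lambda_i^2+|p_i(t_1)|^2+\int\frac{|\dot p_i|^2}{k}=1,\qquad \|p_i\|_\infty\le c.
\end{equation}
Fix $w=w_i$ in (\ref{min}) and vary $e\in E$. The last two terms of $Q_i/(2\sigma_i)$ are smooth in $e$, and their sum has gradient $(-p_i(t_0),p_i(t_1))$ at $e_i$. By (F1),
\begin{equation}\label{TRi}
(p_i(t_0),-p_i(t_1))\in\lambda_i\partial^Lf(e_i)+N^L_E(e_i)+s_i\bar B.
\end{equation}

\medskip\noindent{\em Step 3: a pointwise minimum.} For $w=(y,v)$ put
\[
H_i(t,w):=\frac{k(t)}{2\sigma_i}|y-x_i(t)|^2-\langle p_i(t),v\rangle+b_i(t,v)+s_i|w-w_i(t)|.
\]
We claim that
\begin{equation}\label{point}
w_i(t)\ \text{ minimizes }H_i(t,\cdot)\text{ on }D(t)\quad\text{for almost every }t.
\end{equation}
Let $(e_i,w)\in X$ and $\xi(t):=\int_{t_0}^t(v-v_i)$. Expand the squares in (\ref{min}) and use the identity $\int\langle\dot p_i,\xi\rangle-\langle p_i(t_1),\xi(t_1)\rangle=-\int\langle p_i,v-v_i\rangle$. This gives
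\begin{equation}\label{expand}
0\le\int\big[H_i(t,w)-H_i(t,w_i)\big]+\frac1{2\sigma_i}\Big(|\xi(t_1)|^2+\int k\big(|\xi|^2+2\langle y_i-y,\xi\rangle\big)\Big).
\end{equation}
Suppose that (\ref{point}) fails. By (F4) there are a measurable selection $\hat w$ of $D$, a number $\gamma>0$ and a set of positive measure on which $H_i(t,\hat w)\le H_i(t,w_i)-\gamma$. Shrinking the set, we may assume that $k$ and $|\hat w-w_i|$ are bounded on it. Let $w=\hat w$ on a subset of measure $\tau$, and $w=w_i$ elsewhere. Since $s_i<\varepsilon$, we have $(e_i,w)\in X$ for small $\tau>0$. The right side of (\ref{expand}) is then at most $-\gamma\tau+O(\tau^2)$, a contradiction.

\medskip\noindent{\em Step 4: a bound for $\dot p_i$.} Fix a time $t$ at which the hypotheses and (\ref{point}) hold, and omit it from the notation. We first show that $|v_i-\dot x_*|<R$. Otherwise $R$ is finite, $|v_i-\dot x_*|=R$ and $b_i(v_i)=(2c+4)R$. By (\ref{PL}) and (\ref{close}) there is $v\in\Gamma(x_i)$ with $|v-\dot x_*|\le ks_i\le R/2$, so that $b_i(v)=0$. Comparing $w_i$ with $(x_i,v)\in D$ in (\ref{point}), we reach the contradiction
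\[
(2c+4)R\le(c+s_i)|v-v_i|+s_i|x_i-y_i|\le2(c+1)R+2\varepsilon s_i\le(2c+3)R.
\]

We can therefore apply (\ref{PL}) at $(y_i,v_i)$. For small $\tau>0$ and $y:=y_i+\tau(x_i-y_i)$, it gives $v$ with $(y,v)\in D$ and $|v-v_i|\le\tau k|x_i-y_i|$. Let $\chi_i$ be the characteristic function of the set of times at which $|v_i-\dot x_*|\ge R/2$. Near $v_i$ the function $b_i$ is Lipschitz with constant $K_i\chi_i$. Comparing $w_i$ with $(y,v)$ in (\ref{point}), we get
\[
\Big(\tau-\frac{\tau^2}2\Big)\frac{k|x_i-y_i|^2}{\sigma_i}\le\tau|x_i-y_i|\big(k(|p_i|+K_i\chi_i)+s_i(1+k)\big).
\]
If $x_i\ne y_i$, divide by $\tau|x_i-y_i|$ and let $\tau\downarrow0$. If $x_i=y_i$, then $\dot p_i=0$. In both cases
\begin{equation}\label{bound}
|\dot p_i|\le k(|p_i|+r_i),\qquad\text{where } r_i:=2s_i+K_i\chi_i.
\end{equation}
Since $R\ge\delta k$, we have $\int k\chi_i\le(2/\delta)\int|v_i-\dot x_*|\le2s_i/\delta$. As $K_i^2s_i\to0$, it follows that $\int kr_i^2\to0$.

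\medskip\noindent{\em Step 5: the limit.} Because $\sum s_i<\infty$, (\ref{close}) gives $w_i(t)\to w_*(t)$ for almost every $t$. At such a time, for large $i$, we have $\chi_i(t)=0$, the function $b_i(t,\cdot)$ vanishes near $v_i(t)$, and $D(t)$ coincides with $G(t)$ near $w_i(t)$. Thus (\ref{point}) and (F1) give
\begin{equation}\label{EUi}
(\dot p_i(t),p_i(t))\in N^L_{G(t)}(w_i(t))+s_i\bar B.
\end{equation}
By (\ref{norm}) we may pass to a subsequence along which $\lambda_i\to\lambda\ge0$ and $p_i\to p$ as in Proposition \ref{compact}. By (\ref{bound}) and (\ref{EUi}), for almost every $t$ the sequence $(\dot p_i(t))$ is bounded, and each cluster point $\omega$ satisfies $|\omega|\le k(t)|p(t)|$ and $(\omega,p(t))\in N^L_{G(t)}(w_*(t))$. This proves (\ref{EU}) and $|\dot p|\le k|p|$. Passing to the limit in (\ref{TRi}) gives (\ref{TR}) with $\lambda$ in place of $\lambda_0$.

Next fix $t$ outside the exceptional null sets, and let $v\in\Gamma_t(x_*(t))\cap B(\dot x_*(t),R(t))$. By (\ref{PL}) there are $v_i'\in\Gamma_t(x_i(t))$ with $v_i'\to v$. For large $i$ we have $(x_i(t),v_i')\in D(t)$ and $b_i(t,v_i')=0$. So (\ref{point}) gives
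\[
\langle p_i(t),v_i'-v_i(t)\rangle\le s_i|(x_i(t),v_i')-w_i(t)|,
\]
and (\ref{WE}) follows in the limit.

Finally, suppose that $\lambda=0$ and that $p$ vanishes at some time. Then $p\equiv0$ by Gronwall's inequality, and (\ref{bound}) gives $\int|\dot p_i|^2/k\le\int k(|p_i|+r_i)^2\to0$. All three terms in the identity (\ref{norm}) then tend to zero, which is impossible. This proves nontriviality. If $\lambda>0$, divide $(\lambda,p)$ by $\lambda$.
\end{proof}

\section{Optimal control with a geometric constraint}

We now turn to the problem studied in \cite{ly}:
\begin{align*}
(P_c)\qquad\min\quad&J(x,u):=\int F(t,x(t),u(t))\,dt+f(x(t_0),x(t_1))\\
\text{s.t.}\quad&\dot x(t)=\phi(t,x(t),u(t))\quad\text{a.e.},\\
&\Phi(t,x(t),u(t))\in\Omega(t),\quad u(t)\in U(t)\quad\text{a.e.},\\
&(x(t_0),x(t_1))\in E.
\end{align*}
The functions $F,\phi,\Phi$ take values in $\R,\R^n,\R^d$. They are measurable in $t$ and locally Lipschitz in $(x,u)\in\R^n\times\R^m$. The maps $U,\Omega$ are measurable with closed values, and $f,E$ are as in Section 3. An admissible pair consists of an arc $x$ and a measurable function $u$ that satisfy the constraints and have an integrable running cost. An admissible pair $(x_*,u_*)$ is a {\em $W^{1,1}$ local minimum of radius $R(\cdot)$} if, for some $\varepsilon>0$, it minimizes $J$ over the admissible pairs satisfying (\ref{local}).

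Let $M_t$ and $S(t)$ be given by (\ref{M}) with the data at time $t$. In this section we write
\begin{gather*}
z_*(t):=(x_*(t),u_*(t)),\qquad h:=(\phi,F),\qquad h_*(t):=h(t,z_*(t)),\\
G(t):=\{(x,h(t,x,u)):(x,u)\in S(t)\},\\
\Xi_t(p,\lambda):=\big\{\omega:(\omega,0)\in\partial^L\big(\lambda F(t,\cdot)-\langle p,\phi(t,\cdot)\rangle\big)(z_*(t))+N^L_{S(t)}(z_*(t))\big\}.
\end{gather*}
Besides (\ref{NT}) and (\ref{TR}), the conditions to be proved are the Euler adjoint inclusion
\begin{equation}\label{adj}
\begin{split}
(\dot p(t),0)\in{}&\partial^C\big(\lambda_0F(t,\cdot)-\langle p(t),\phi(t,\cdot)\rangle\big)(z_*(t))+\{0\}\times N^C_{U(t)}(u_*(t))\\
&+\co\bigcup\big\{\partial^L\langle\nu,\Phi(t,\cdot)\rangle(z_*(t)):\nu\in N^L_{\Omega(t)}(\Phi(t,z_*(t)))\big\}
\end{split}
\end{equation}
and the Weierstrass inequality
\begin{equation}\label{max}
\langle p(t),\phi(t,x_*(t),u)\rangle-\lambda_0F(t,x_*(t),u)\le\langle p(t),\dot x_*(t)\rangle-\lambda_0F(t,z_*(t)).
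\end{equation}
As in \cite[Theorem 2.1]{gy}, it is convenient to work with the inclusion
\begin{equation}\label{geo}
\dot p(t)\in\co\Xi_t(p(t),\lambda_0).
\end{equation}
By Proposition \ref{cq}(a), (\ref{geo}) implies (\ref{adj}) whenever $M_t$ is calm at $(0,z_*(t))$.

\begin{thm}\label{pl}
Let $(x_*,u_*)$ be a $W^{1,1}$ local minimum of radius $R(\cdot)$ for $(P_c)$. Suppose that there are $\varepsilon,\delta,k_0>0$ and an integrable function $k\ge k_0$ such that the following hold for almost every $t$.
\begin{itemize}
\item[\rm(H1)] $R(t)\ge\delta k(t)$. Whenever $x,x'\in B(x_*(t),\varepsilon)$, $(x,u)\in S(t)$ and $|h(t,x,u)-h_*(t)|\le R(t)$, there is $u'$ with $(x',u')\in S(t)$ and $|h(t,x',u')-h(t,x,u)|\le k(t)|x'-x|$.
\item[\rm(H2)] $G(t)$ is closed.
\item[\rm(H3)] Every sequence in $G(t)$ converging to $(x_*(t),h_*(t))$ has a subsequence of the form $(x_i,h(t,x_i,u_i))$ with $(x_i,u_i)\in S(t)$ and $u_i\to u_*(t)$.
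\end{itemize}
Then there are an arc $p$ and $\lambda_0\in\{0,1\}$ satisfying (\ref{NT}) and (\ref{TR}) such that, for almost every $t$, (\ref{geo}) holds and (\ref{max}) holds for all $u$ with
\begin{equation}\label{joint}
(x_*(t),u)\in S(t),\qquad|h(t,x_*(t),u)-h_*(t)|<R(t).
\end{equation}
If $M_t$ is calm at $(0,z_*(t))$ for almost every $t$, then (\ref{adj}) also holds almost everywhere.
\end{thm}

Hypothesis (H1) and calmness are the assumptions of \cite[Theorem 4.1]{ly}. The proof given there uses (H2) to apply Clarke's theorem and (H3) to pass to the limit in the controls. Neither is automatic: (H2) fails for $\phi=e^u$ with $u\in\R$, and (H3) fails in Example \ref{ex3}. The region (\ref{joint}) coincides with the one stated in \cite{ly} when $F\equiv0$ or $R\equiv+\infty$.

\medskip
\begin{proof}
By (F4), $S$ is measurable. The images of a dense sequence of its selections are dense in $G$, so $G$ is measurable too. Add a scalar state $\eta$ with free endpoints, and minimize
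\[
f(x(t_0),x(t_1))+\eta(t_1)-\eta(t_0)
\]
subject to $(x,\dot x,\dot\eta)\in G(t)$ a.e.\ and $(x(t_0),x(t_1))\in E$. By (F4), every feasible arc of this problem comes from an admissible pair of $(P_c)$ with the same cost. So the arc generated by $(x_*,u_*)$ is a local minimum of radius $R(\cdot)$, and Theorem \ref{di} applies by (H1) and (H2). It gives $\lambda_0$ and an adjoint arc $(p,q)$. The inclusion does not involve $\eta$ itself, so $q$ is constant, and transversality gives $q=-\lambda_0$. We obtain (\ref{NT}), (\ref{TR}), the inequality (\ref{max}) on the region (\ref{joint}), and
\[
\dot p(t)\in\co\{\omega:(\omega,p(t),-\lambda_0)\in N^L_{G(t)}(x_*(t),h_*(t))\}\quad\text{a.e.}
\]

Fix $t$ and an element $\omega$ of the set in braces. By (H3), $(\omega,p(t),-\lambda_0)$ is a limit of proximal normals $(\omega_i,\beta_i)$ to $G(t)$ at points $(x_i,h(t,z_i))$, where $z_i=(x_i,u_i)\in S(t)$ and $z_i\to z_*(t)$. Since $h(t,\cdot)$ is locally Lipschitz, there is $\gamma_i$ such that $z_i$ is a local minimizer on $S(t)$ of
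\[
z=(x,u)\mapsto-\langle\omega_i,x\rangle-\langle\beta_i,h(t,z)\rangle+\gamma_i|z-z_i|^2.
\]
By (F1), $(\omega_i,0)\in\partial^L\langle-\beta_i,h(t,\cdot)\rangle(z_i)+N^L_{S(t)}(z_i)$. In the limit we get $\omega\in\Xi_t(p(t),\lambda_0)$. This proves (\ref{geo}), and hence (\ref{adj}) under calmness.
\end{proof}

We come to the main theorem. Let $F,\phi,\Phi,U,\Omega$ be independent of $t$. For $\varepsilon>0$, let $C_*^{\varepsilon,R}$ be the closure of
\[
\{(t,x,\phi(x,u)):t\in T,\ (x,u)\in S,\ |x-x_*(t)|\le\varepsilon,\ |\phi(x,u)-\dot x_*(t)|\le R(t)\}.
\]
We assume neither (H2) nor (H3), and neither $C_*^{\varepsilon,R}$ nor $U$ has to be bounded.

\begin{thm}\label{main}
Let $(x_*,u_*)$ be a $W^{1,1}$ local minimum of radius $R(\cdot)$ for the autonomous problem $(P_c)$. Suppose that $u_*$ is essentially bounded and that $R(t)\ge\delta$ for some $\delta>0$. Suppose also that, for some $\varepsilon>0$, the WBCQ holds at $(x,u)$ and $M$ is calm at $(0,x,u)$ whenever $(x,u)\in S$ and $(t,x,\phi(x,u))\in C_*^{\varepsilon,R}$ for some $t$.

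Then there are an arc $p$ and $\lambda_0\in\{0,1\}$ satisfying the nontriviality condition (\ref{NT}) and the transversality condition (\ref{TR}) such that, for almost every $t$, the Euler adjoint inclusion (\ref{adj}) holds and the Weierstrass inequality (\ref{max}) holds for all $u$ with
\begin{equation}\label{full}
(x_*(t),u)\in S,\qquad|\phi(x_*(t),u)-\dot x_*(t)|<R(t).
\end{equation}
\end{thm}

\begin{proof}
For $j=1,2,\dots$, divide the cost by $j$ and add a state $\zeta$ with $\dot\zeta=u/j$ and free endpoints. The process generated by $(x_*,u_*)$ is a local minimum of radius $R_j:=\min\{R,j\}$ for the new problem. The role of $h$ is now played by
\[
h_j(x,u):=(\phi(x,u),\,u/j,\,F(x,u)/j).
\]
Hypotheses (H2) and (H3) hold because $u/j$ is a component of $h_j$. To check (H1), consider the compact set
\[
Z_j:=\{(x,u)\in S:|u|\le\|u_*\|_\infty+j^2,\ (t,x,\phi(x,u))\in C_*^{\varepsilon,R}\text{ for some }t\in T\}.
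\]
For almost every $t$, it contains all $(x,u)\in S$ with $|x-x_*(t)|\le\varepsilon$ and $|h_j(x,u)-h_j(z_*(t))|\le R_j(t)$. Let $\kappa_j,r_j$ be the constants given for $Z_j$ by Proposition \ref{cq}(b). The function $h_j$ is Lipschitz on bounded sets, and $R_j\ge\min\{\delta,1\}$. Hence (\ref{aubin}) gives (H1) with a constant $k$ and with $\min\{\varepsilon,r_j/2\}$ in place of $\varepsilon$.

Apply Theorem \ref{pl}. No data depend on $\zeta$, so its adjoint arc is constant, and it is zero by transversality. After rescaling we obtain $\lambda_j\ge0$ and an arc $p_j$ with $\lambda_j+\|p_j\|_\infty=1$. They satisfy (\ref{TR}) and (\ref{geo}) for the original data and, for almost every $t$, they satisfy (\ref{max}) whenever
\begin{equation}\label{regionj}
(x_*(t),u)\in S,\qquad|h_j(x_*(t),u)-h_j(z_*(t))|<R_j(t).
\end{equation}

Let $L$ be a Lipschitz constant for $\phi$ and $F$ on a neighborhood of $Z_1$. Since $z_*(t)\in Z_1$ almost everywhere, (\ref{slope}) gives
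\begin{equation}\label{Xi}
\Xi_t(p,\lambda)\subset(1+\kappa_1)L(|p|+\lambda)\bar B\qquad\forall p\in\R^n,\ \lambda\ge0.
\end{equation}
So the $\dot p_j$ are uniformly bounded. Along a subsequence, $\lambda_j\to\lambda$ and $p_j\to p$ as in Proposition \ref{compact}, with $\lambda+\|p\|_\infty=1$. The map $\Xi_t$ has a closed graph by (F1). By (\ref{Xi}) and Carath\'eodory's theorem, so does $\co\Xi_t$. Thus every cluster point of $(\dot p_j(t))$ lies in $\co\Xi_t(p(t),\lambda)$. It follows that $(\lambda,p)$ satisfies (\ref{geo}), and therefore (\ref{adj}).

Condition (\ref{TR}) passes to the limit. So does (\ref{max}), because each $u$ satisfying (\ref{full}) satisfies (\ref{regionj}) for all large $j$. If $\lambda=0$, then $p\not\equiv0$, and (\ref{Xi}) and Gronwall's inequality show that $p$ never vanishes. If $\lambda>0$, divide $(\lambda,p)$ by $\lambda$.
\end{proof}

\section{Counterexamples to the uncorrected statements}

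The examples below are not used in the proofs. They explain why our statements differ from those of \cite{ly}. In all of them $T=[0,1]$ and $\Omega=\{0\}$.

\begin{example}[An unbounded optimal control]\label{ex1}\rm
Let $n=m=1$ and
\[
\phi=0,\quad F=xu,\quad f=0,\quad\Phi=0,\quad U=\R,\quad E=\{0\}\times\R,\quad R=1.
\]
Every admissible pair has $x\equiv0$ and cost zero, so $x_*=0$, $u_*(t)=1/t$ is optimal. The set $C_*^{\varepsilon,R}=[0,1]\times[-\varepsilon,\varepsilon]\times\{0\}$ is compact, and the WBCQ and calmness hold everywhere. Thus all hypotheses of \cite[Theorem 4.2]{ly} are satisfied. Inclusion (\ref{adj}) reads $\dot p=\lambda_0/t$. Since $\dot p$ is integrable, $\lambda_0=0$. Transversality gives $p(1)=0$, contrary to (\ref{NT}).
\end{example}

\begin{example}[The Weierstrass radius]\label{ex2}\rm
Let $n=m=1$ and
\[
\phi=u/2,\quad F=-2u,\quad f=0,\quad\Phi=xu,\quad U=\{0,1\},\quad E=\{0\}\times\R,\quad R=1.
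\]
Admissibility gives $x\dot x=0$, so $(x_*,u_*)=(0,0)$ is the only admissible pair. Since $|h(x,1)-h_*|>1$, hypothesis (H1) concerns only $u=0$, and it holds with $u'=0$ and $k=1$. Hypotheses (H2) and (H3) and calmness at the optimal pair also hold. Conditions (\ref{adj}), (\ref{TR}) and (\ref{NT}) force $p\equiv0$ and $\lambda_0=1$. The value $u=1$ satisfies (\ref{full}), but for it (\ref{max}) reads $2\le0$. So in Theorem \ref{pl} the region (\ref{joint}) cannot be replaced by (\ref{full}), which is the region asserted in \cite[Theorem 4.1]{ly}.
\end{example}

The last example adapts the classical circle with a moving gap, a continuous set-valued map with no continuous selection \cite[Chapter 1]{ac}. Bressan \cite{br} gave a related example in which transversal cones do not force two sets to meet outside the origin.

\begin{example}[The lifting property]\label{ex3}\rm
For $r\in\R\setminus\{0\}$ and $w\in\R^2$, take the circle $|y|=|r|$ in $\R^2$ and delete the open arc centered on the ray through $w$ with angular half-width
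\[
\Big(\frac12-\Big|\frac{|w|}{|r|}-1\Big|\Big)^+.
\]
Call the remaining set $\Psi(r,w)$, and put $\Psi(0,w):=\{0\}$. Nothing is deleted unless $|r|/2<|w|<3|r|/2$, so $\Psi$ is locally Lipschitz for the Hausdorff distance away from the origin. Being positively homogeneous, it is globally Lipschitz. By construction, $y\notin\Psi(r,y)$ whenever $r\ne0$.

Let $P_r(y)$ be the projection of $y$ on the disc $|r|\bar B$. It is Lipschitz in $(r,y)$. Take the state $x=(a,r,y,w)\in\R\times\R\times\R^2\times\R^2$ and the data
\[
\phi=(0,0,0,uP_r(y)),\quad F=0,\quad\Phi=(1-u)r,\quad U=\{0,1\},\quad R=+\infty.
\]
Minimize $a(0)$ subject to $r(0)=a(0)^2$, $w(0)=0$ and $y(1)\in\Psi(r(1),w(1))$.

Along an admissible pair, $a,r,y$ are constant and $|y|=|r|$. If $r\ne0$, then $u=1$ almost everywhere and $w(1)=y$, which violates the terminal constraint. Hence $x_*=0$ is the only admissible arc, and $u_*=0$ is optimal. The only feasible velocity at $x$ is $(0,0,0,P_r(y))$, so (H1) and (H2) hold. Near $(x_*,u_*)$ the constraints reduce to $u=0$ and $r=0$, so $M$ is calm there. Hypothesis (H3) fails, since $r\ne0$ forces $u=1$.

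Suppose that $\lambda_0$ and $p=(p_a,p_r,p_y,p_w)$ satisfy (\ref{TR}) and (\ref{adj}). The Lipschitz constant of $uP_r(y)$ on a ball about the origin tends to zero with the radius of the ball. So (\ref{adj}) shows that $p_a$ and $p_y$ are constant. Transversality at time $0$ gives $p_a=\lambda_0$ and $p_y=0$. At time $1$ it gives $p_a=0$ and, by (F2) applied to $\Psi$, also $p_r(1)=0$ and $p_w(1)=0$. Thus $(\lambda_0,p(1))=0$, contrary to (\ref{NT}). So (H3) cannot be omitted from Theorem \ref{pl}, even when $F\equiv0$ and $R\equiv+\infty$.
\end{example}

\section{Conclusions}

For autonomous problems with an essentially bounded optimal control and a radius bounded away from zero, the necessary conditions of Li and Ye under the WBCQ plus calmness follow from Ekeland's principle, measurable selection and calculus in finite dimensions. The dynamic part of the proof rests on the normalization (\ref{norm}) and the pointwise minimum (\ref{point}). The constraint qualification enters only through Proposition \ref{cq}. The same argument covers nonautonomous problems under (H1)--(H3), with the Weierstrass condition on the region (\ref{joint}).

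\end{document}
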